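# Undetectable Privacy Leakage in Federated Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A dishonest server in Federated Learning (FL) can learn whether a record is in the clients' data by crafting the weights it distributes. The attacks with proven success rates use conspicuous weights, and recent work proposes that clients protect themselves by inspecting the model. Assuming Learning With Errors, we prove that no efficient inspection gives such protection in general.

We consider uploads of $B$ bits that aggregate $n\gg B$ records, where an honest-but-curious server has membership advantage at most $\sqrt{B/n}$. We construct two servers with advantage $1-o(1)$ whose weights are computationally indistinguishable from honest ones, even given the data and the target. The honest model may be trained and needs only a little noise in its weights. The first attack applies to overparameterized models on a known finite population, and it tolerates small errors in the gradient. The second applies to causal softmax transformers of depth $O(\log n)$ in fixed-point arithmetic with exact sums and products. It needs no knowledge of the data distribution, changes only the last bits of the weights, and allows $n$ to be any fixed power of the model size.

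## 1 INTRODUCTION

Large Language Models (LLMs) are often adapted to private data by FL with parameter-efficient training and tuning (PET). Clients then upload a short gradient that summarizes many records. Vu et al. (2024) asked whether the reduced communication makes the protocol more secure. They showed that a dishonest server can still carry out active membership inference (AMI) through fully connected (FC) or self-attention layers, and they left open the prerequisites for a secure centralized system.

One candidate is that clients audit what they receive. The attacks of Vu et al. contain identity matrices, and their FC attack writes the target into a bias. They also make one record's gradient unlike all others. Similar traces have been found in many active attacks, which suggests that a server cannot be both effective and stealthy (Wang and Li, 2025; Carletti et al., 2025). If that were so, an audit would reduce a dishonest server to an honest-but-curious one without adding any noise to the gradients.

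This paper shows that the principle fails for membership inference. Stealth is trivial when honest weights already leak, so we work where they provably do not. Our servers hide ciphertexts in the noise of the weights. The client's ordinary computation then produces an encrypted membership bit, which survives aggregation. The contributions are the following.

- For any sufficiently overparameterized smooth model on a known finite population, an undetectable server counts the copies of the target exactly. It needs only logarithmically many bits of each gradient coordinate (Theorem 1).
- The forward pass of a softmax transformer can be made to evaluate a membership test on ciphertexts. This holds for any polynomially bounded honest weights with unsaturated softmaxes, and any data distribution whose embeddings rarely collide (Theorem 2).
- In both settings, every efficient audit that accepts the safe honest server also accepts a server with advantage near 1 (Corollary 1). A cryptographic assumption is necessary for such a result (Remark 1).

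**Organization.** Sect. 2 gives background and notation, and Sect. 3 defines the audited game. Sect. 4 presents the attacks, and Sect. 5 concludes. Proofs are in the appendices.

## 2 BACKGROUND, RELATED WORKS, AND NOTATIONS

**Learning With Errors (LWE).** Let $\lambda$ be the security parameter and let $q=2^k\ge\lambda^2$ with $k\le\sqrt\lambda$. Let $\chi$ be the discrete Gaussian of width $2\sqrt\lambda$, truncated to $[-\lambda,\lambda]$. A key is $z=(z',1)$ with $z'\sim\chi^{\lambda-1}$, so $\|z\|_1\le\lambda^2$. For $\mu\in\mathbb R/\mathbb Z$, put
$$\mathsf{Enc}(\mu)=\big(a,\ e-\langle z',a\rangle+\lfloor q\mu\rceil\big)\in\mathbb Z_q^\lambda ,$$
where $a$ is uniform and $e\sim\chi$. Then $\langle z,\mathsf{Enc}(\mu)\rangle/q$ is within $2\lambda/q$ of $\mu$ modulo 1.

We assume that polynomial-size circuits cannot distinguish polynomially many samples of $\mathsf{Enc}(0)$ from uniform vectors. This is LWE (Regev, 2009) with a short secret (Applebaum et al., 2009). Theorem 1 needs only polynomial $q$, and the main case of Theorem 2 needs quasi-polynomial $q$.

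**Related works.** AMI was studied by Nasr et al. (2019) and Nguyen et al. (2023). Vu et al. (2024) proved success rates, and Nguyen et al. (2025) extended them to locally private data. These guarantees do not address detection. Garov et al. (2024) introduced a client-side test and a learned reconstruction attack that evades it. Wang and Li (2025) and Carletti et al. (2025) responded with new detectors. Attacks through a server-supplied backbone appear in Feng and Tramèr (2024) and Sami et al. (2026). We know of no earlier FL attack that provably evades all efficient tests while provably learning more than an honest server can.

Provable undetectability has been studied for backdoors that affect predictions. Goldwasser et al. (2022) treat random-feature models in the white-box setting, and Kalavasis et al. (2024) treat obfuscated networks. Bogdanov et al. (2026) obtain statistical undetectability in deep networks, and Choudhary et al. (2026) treat pre-trained classifiers. A backdoor's owner chooses the input that triggers it. Our server chooses no input and sees only a sum over other parties' records.

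We borrow several tools:

- Gaussian vectors with hidden periodic structure come from continuous LWE (Bruna et al., 2021; Gupte et al., 2022).
- Our matrix encoding is the approximate-eigenvector method of Gentry et al. (2013), with the gadget of Micciancio and Peikert (2012).
- Song et al. (2017) stored data in the last bits of weights.
- Extracting a chosen item from a short reply to a hidden query is the idea of private information retrieval and private stream search (Kushilevitz and Ostrovsky, 1997; Ostrovsky and Skeith, 2005).

The new point is that a client computing a gradient answers such a query unknowingly.

**Notations.** The terms poly, negl and efficient refer to $\lambda$, which is taken sufficiently large. All dimensions are poly, and $\lambda\le n\le\mathrm{poly}$. Real numbers are handled to polynomially many bits. We write $\alpha\equiv\mu\pm\eta$ if $\alpha-\mu$ is within $\eta$ of an integer. Total variation distance is denoted by TV.

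## 3 THE THREAT MODEL

### 3.1 Audited AMI Security Games

We use the game of Vu et al. (2024) with independent sampling. The data $D=(X_1,\dots,X_n)$ are drawn i.i.d. from $\mathcal D$, and $b$ is a fair bit. If $b=1$, the target $T$ is a uniformly chosen record of $D$. Otherwise it is a fresh draw.

The server sends weights $\theta\leftarrow\mathcal A_{\mathsf{ATTACK}}(T)$ and receives the summed gradient $\dot\theta$ of the trainable weights. The sum may come from one client or from secure aggregation. The server then outputs a bit $b'$, and
$$\mathbf{Adv}(\mathcal A)=\Pr[b'=1\mid b=1]-\Pr[b'=1\mid b=0].$$
The protocol fixes the architecture.

An *honest server* draws $\theta$ from a distribution $\mathcal H$, independently of $(D,T,b)$. We take
$$\theta=\bar\theta+\sigma Z,\qquad Z\sim N(0,I),\qquad 1/\mathrm{poly}\le\sigma\le1,$$
rounded to the weight format in Sect. 4.2. The center $\bar\theta$ is arbitrary and may be public. This covers Gaussian initialization and trained models released with server-side noise. Some randomness is necessary, because weights that the client can predict exactly can be checked by comparison.

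An *audit* is a polynomial-size circuit that sees $(\theta,\bar\theta,D,T,b)$ and accepts or rejects. In particular, it can compute every activation and per-record gradient. If it rejects, nothing is uploaded and $b'=0$.

**Definition 1.** A server is *undetectable* if, for every target $T$, polynomial-size circuits distinguish $\mathcal A_{\mathsf{ATTACK}}(T)$ from $\mathcal H$ with only negligible advantage.

### 3.2 Honest and Undetectable Servers

**Lemma 1.** *Suppose the upload has $B$ bits.*

1. *If the law of $(T,\theta)$ is within TV distance $\delta$ of $\mathcal D\times\mathcal H$, then $\mathbf{Adv}(\mathcal A)\le\sqrt{B/n}+2\delta$, whatever the server's computing power.*
2. *Suppose $\mathcal A$ is undetectable, and an audit accepts honest weights with probability $p_{\rm acc}$ when $b=1$. Then the audited advantage of $\mathcal A$ is at least $p_{\rm acc}-(1-\mathbf{Adv}(\mathcal A))-\mathrm{negl}$.*

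(Proof in Appx. A.)

Part 1 is a standard information argument (cf. Bassily et al., 2018). With $\delta=0$, it shows that short uploads protect against honest-but-curious servers.

**Remark 1. Cryptography is necessary.** Suppose an efficient undetectable server has advantage $\sqrt{B/n}+1/\mathrm{poly}$, and $\mathcal D,\mathcal H$ are efficiently samplable. By part 1, the two laws of $(T,\theta)$ are statistically different but computationally indistinguishable. Such a pair of samplable ensembles implies pseudorandom generators (Goldreich, 1990).

## 4 UNDETECTABLE MEMBERSHIP INFERENCE ATTACKS

In both attacks, a secret linear form assigns each record's gradient a *phase* in $\mathbb R/\mathbb Z$. Phases add under aggregation. The server arranges that only the target has a phase noticeably different from zero.

### 4.1 FC-based adversary

Here $\mathcal D$ is supported on a known population $\mathcal X$ of $N\le\mathrm{poly}$ records. The server supplies $m$ noisy weights, most of which may be frozen. Fix $\lambda$ trainable coordinates, and let $g(\theta,X)\in\mathbb R^\lambda$ be the gradient of record $X$ in these coordinates. Put
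$$F(\theta)=(g(\theta,X))_{X\in\mathcal X}\in\mathbb R^{\lambda N},$$
and let $J(\theta)$ be its Jacobian. Both are assumed efficiently computable.

**Definition 2.** For $1\le R\le\mathrm{poly}$, the model is *regular at* $\theta$ if $JJ^\top\succeq R^{-2}I$ and
$$\|F(\theta+v)-F(\theta)-Jv\|\le R\|v\|^2\quad\text{for all }\|v\|\le1/R.$$

Let $P_{\rm irr}$ be the probability that honest weights are not regular. Let $P_{\rm col}$ be the probability that two independent records coincide.

**Remark 2. One wide FC layer suffices.** Let $h=W\phi(X)$ feed a trainable logistic head $w$. Here $W$ is noisy and has more than $\lambda$ rows, and $\phi$ is any fixed feature map. The head gradient is $\mathcal L'(w^\top h,y)\,h$, and we use its first $\lambda$ coordinates. Let $w_>$ be the part of $w$ outside them.

Moving $h$ orthogonally to $w$ leaves $\mathcal L'$ unchanged, and such a move can change the first $\lambda$ coordinates of $h$ arbitrarily. Suppose the matrix $(\phi(X))_{X\in\mathcal X}$ has $N$-th singular value $s>0$. Then these moves can be prescribed separately for all records, and $J$ has a right inverse of norm at most
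$$\frac{\|w\|}{s\,\|w_>\|\,\min_X|\mathcal L'|}.$$
The model is regular whenever this quantity, the weights and the features are polynomially bounded.

The attack uses the following sampler. Given $c\in\mathbb Z_q^\lambda$ and $o\in\mathbb R^\lambda$, draw $u$ uniformly from $[0,1)^\lambda$. Then $\mathsf{Gauss}(c,o)$ is a vector $Y\sim N(0,I_\lambda)$ conditioned on
$$\lambda(o+Y)=(c+u)/q\pmod 1.$$
Its coordinates are one-dimensional discrete Gaussians, so it can be sampled efficiently.

*Attack $\mathcal A_{\mathsf{FC-ATTACK}}$.* Let $q$ be the least power of two with $q\ge32n^2\lambda^2$. Put $\epsilon=\sigma/(64mn^2\lambda^3R^2)$.

1. Draw a key $z$ and $\theta_1\sim N(\bar\theta,(\sigma^2-\epsilon^2)I)$. Let $J=J(\theta_1)$. If $JJ^\top\not\succeq R^{-2}I$, add $N(0,\epsilon^2I)$ to $\theta_1$ and send the result.
2. Otherwise put $A=J^\top(JJ^\top)^{-1}/R$, so that $\|A\|\le1$. Draw $Z'\sim N(0,I-AA^\top)$ and put $o=(R/\epsilon)F(\theta_1)+RJZ'$.
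3. For each $X\in\mathcal X$, draw the block $Y_X=\mathsf{Gauss}(\mathsf{Enc}(\mu_X),o_X)$, where $\mu_X=\mathbf 1[X=T]/(2n)$.
4. Send $\theta=\theta_1+\epsilon(AY+Z')$.

*Guessing $\mathcal A_{\mathsf{FC-GUESS}}$.* Let $S$ be the $\lambda$ chosen coordinates of the upload. Round $(\lambda R/\epsilon)\langle z,S\rangle$ to a multiple of $1/(2n)$. Return 1 if the result is not an integer.

**Attack strategy.** To first order, $(R/\epsilon)F(\theta)=o+Y$. Each record's gradient therefore contains its own ciphertext, and the sum encrypts the number of copies of $T$.

**Attack advantage.**

**Lemma 2.** *Under LWE, $\mathcal A_{\mathsf{FC}}$ is undetectable. Suppose each coordinate of the summed gradient is uploaded with error at most $\tau=\epsilon/(16n\lambda^3R)$. Then the server recovers the number of copies of $T$ in $D$, except with probability $P_{\rm irr}+1/n+\mathrm{negl}$.* (Proof in Appx. B.)

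A fresh target occurs in $D$ with probability at most $nP_{\rm col}$. This gives the first theorem.

**Theorem 1.** *Under LWE, there is an efficient undetectable server that tolerates inverse-polynomial error in the gradient and has*
$$\mathbf{Adv}\ge1-nP_{\rm col}-2P_{\rm irr}-O(1/n).$$

With $p$ trainable weights and polynomially bounded gradients, $B=O(p\log\lambda)$ bits suffice. For a uniform population, the separation from honest servers holds when $B\ll n\ll N\le m/\lambda$ and $P_{\rm irr}=o(1)$. A small upload on top of a large backbone is the usual shape of PET.

**Remark 3. LoRA with an honest backbone.** The sampler also applies without a known population. For a LoRA update $W_uW_d$ of rank at least $\lambda$, the client sends $\nabla W_d^\top$, where $\nabla$ is the gradient of the full frozen matrix. Suppose the layer's inputs and backpropagated signals are stored in fixed point, so that $\nabla$ is, after scaling, a polynomially bounded integer matrix.

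Choose a polynomially bounded integer vector $v$ and a polynomial bound $M>2\|\nabla v\|_\infty$. Let the first $\lambda$ entries of column $i$ of $W_d$ be $\sigma(o_i+\mathsf{Gauss}(\mathsf{Enc}(v_i/M),o_i))$, where $\sigma o_i$ is their honest center. By (4) in Appx. B, with a large enough polynomial $q$, each uploaded row decrypts to one entry of $\nabla v/M$. The server thus obtains a chosen projection of the full fine-tuning gradient undetectably.

### 4.2 Attention-based adversary

We now remove the known population and the bound on $n$ in terms of model size. The server controls only trainable weights.

**The model.** A frozen, honest language model maps the text of a record to $\ell\ge2$ quantized embeddings $x_1,\dots,x_\ell$. We scale them to be polynomially bounded integer vectors. The record also has a label $y$ from at least two classes. A causal transformer with $L$ blocks is trained on top.

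Let $Q=2^r$, and let $[\cdot]$ round to a multiple of $1/Q$. Weights are multiples of $Q^{-2}$, and $\bar\theta$ has polynomially bounded entries. *Nonlinear functions are rounded, while sums and products are exact.* RMS normalization is
$$\hat h=\rho(h)\,h,\qquad \rho(h)=\big[(1+\|h\|^2)^{-1/2}\big],$$
with its gain absorbed into the next matrix.

The input is $h^0_t=W_Ex_t+P_t+\beta^0$. Block $i$ has its own weights, takes $h=h^{i-1}$, and computes
$$
\begin{aligned}
(\alpha^a_{ts})_{s\le t}&=\big[\operatorname{softmax}_{s\le t}\langle W_Q^a\hat h_t,W_K^a\hat h_s\rangle\big],\\
h'_t&=h_t+\sum_a W_O^aW_V^a\sum_{s\le t}\alpha^a_{ts}\hat h_s,\\
h^i_t&=h'_t+W_2\big[\mathrm{GELU}(W_1\hat h'_t)\big]+\beta^i .
\end{aligned}
$$
The index $a$ runs over any number of heads. The output is $\hat y=[\operatorname{softmax}(W_C\hat h^L_\ell+\beta_C)]$. The cross-entropy gradient in the first row of $W_C$ is
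$$\sum_{X\in D}\big(\hat y_1-\mathbf 1[y=1]\big)\,\hat h^L_\ell. \tag{1}$$
This row is uploaded exactly. The other coordinates may be rounded in any way.

For a logit bound $\Lambda\ge1$, we require
$$L\ge128\ln n,\qquad r\ge C_0(\Lambda+L\log\lambda),\qquad k:=8Lr\le\sqrt\lambda. \tag{2}$$
The model width and the head dimensions must be at least $\lambda k$. The constant $C_0\ge1$ depends only on the exponents in our polynomial bounds.

In this subsection, $P_{\rm col}$ is the probability that two independent records have the same last embedding $x_\ell$. A small $P_{\rm col}$ corresponds to the assumption of Vu et al. that embeddings identify their texts. Let $P_{\rm sat}$ be the probability, under $\mathcal H$, that some attention or output logit on one of $n+1$ independent records exceeds $\Lambda$ in absolute value.

**Ciphertexts in the last bits.** Put $q=2^k$. Let $G=I_\lambda\otimes(1,2,\dots,2^{k-1})$, padded with zero columns as needed. The *phase* of an integer vector $\mathbf h$ is
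$$\pi(\mathbf h)=\langle z,G\mathbf h\rangle/q\in\mathbb R/\mathbb Z.$$

Write $\mathbf W=Q^2W$ for the integer form of a weight matrix. For a column $\mathbf w$ and any $c\in\mathbb Z_q^\lambda$, exactly one setting of the last bits of its first $\lambda k$ entries gives $G\mathbf w=c\pmod q$. The reason is that each group of $k$ last bits contributes an arbitrary $k$-digit binary number.

To make $W$ *carry* an integer $u$, we set these bits so that
$$G\mathbf W=E+uG\pmod q,$$
where the columns of $E$ are fresh samples of $\mathsf{Enc}(0)$. Then every integer vector $\mathbf h$ satisfies
$$\pi(\mathbf W\mathbf h)\equiv u\,\pi(\mathbf h)\pm\lambda\|\mathbf h\|_1/q. \tag{3}$$
A weight vector carries 0 if it does so as a one-column matrix.

The *gate* of record $X$ at block $i$ is the integer
$$\gamma_i(X)=Q^2\,\alpha^1_{\ell\ell}\,\rho(h^{i-1}_\ell).$$

*Attack $\mathcal A_{\mathsf{Attn-ATTACK}}$.* Put $j=\lfloor L/16\rfloor$.

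1. Draw $\theta\sim\mathcal H$ and a key $z$.
2. Make $W_E,\beta^0,P_1,\dots,P_{\ell-1}$ carry 0. Set the last bits of $P_\ell$ so that $G\mathbf P_\ell=\mathsf{Enc}(3^{-j})$.
3. For $i=1,\dots,L$:
   - Compute $\gamma_i(T)$ with the current weights. Put $u_i=0$ if $\gamma_i(T)=1\pmod3$, and $u_i=-1$ otherwise.
   - In block $i$, make $W_V^1$ carry 1 and $W_O^1$ carry $u_i$. Make $W_2$, $\beta^i$ and all other $W_O^a$ carry 0.

The gate $\gamma_i(T)$ does not depend on any weight changed after it is computed.

*Guessing $\mathcal A_{\mathsf{Attn-GUESS}}$.* Multiply (1) by $Q^{6L+4}$ to get an integer vector $\mathbf S$. Return 1 if $\pi(\mathbf S)$ is farther than $3^{-j}/2$ from zero.

**Attack strategy.** The last position starts with phase $3^{-j}$. All earlier positions have phase zero, and causality keeps them so. In block $i$, the skip connection and the first head together multiply the last phase by
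$$Q^6+u_i\gamma_i(X).$$
Since $Q^6=1\pmod 3$, this factor is never divisible by 3 when $X=T$. It is divisible by 3 when
$$\gamma_i(X)=1\pmod3\quad\text{and}\quad\gamma_i(T)\ne1\pmod3.$$
In that case we say that block $i$ *hits* $X$. After $j$ hits, the phase of $X$ is zero.

It remains to show that the gates act as a hash of the record, whatever the center $\bar\theta$. The honest noise provides this. We must also control the integer multiplier in (1),
$$\kappa(X)=Q^2\big(\hat y_1-\mathbf 1[y=1]\big)\rho(h^L_\ell).$$

**Attack advantage.**

**Lemma 3.** *Let $\theta\sim\mathcal H$, and let $T,X_1,\dots,X_n$ be independent records. Except with probability $nP_{\rm col}+P_{\rm sat}+O(1/n)$, the following hold:*

- *(E1) every weight is within $\lambda+1$ of its center;*
- *(E2) each of $X_1,\dots,X_n$ is hit by at least $j$ blocks;*
- *(E3) $3^j$ does not divide $\kappa(T)$.*

(Proof in Appx. C.)

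**Lemma 4.** *Under LWE, $\mathcal A_{\mathsf{Attn}}$ is undetectable. If its weights satisfy (E1), then*
$$\pi(\mathbf S)\equiv3^{-j}\sum_{X\in D}\kappa(X)\prod_{i=1}^L\big(Q^6+u_i\gamma_i(X)\big)\pm1/Q.$$
(Proof in Appx. D.)

**Theorem 2.** *Assume LWE, (2) and the width condition. For every polynomially bounded center $\bar\theta$, there is an efficient undetectable server that changes only the last bits of honest weights and, for every distribution $\mathcal D$, has*
$$\mathbf{Adv}\ge1-2nP_{\rm col}-2P_{\rm sat}-O(1/n).$$

*Proof.* Events (E1)–(E3) can be checked efficiently from the weights and the records. By undetectability, Lemma 3 therefore holds for the attack weights too, with negligible loss. For either value of $b$, the records other than the selected target are independent of $T$, so the lemma applies to them.

On (E1)–(E3), each of these records contributes an integer in Lemma 4. If $b=1$, the target contributes a multiple of $3^{-j}$ that is not an integer. Since $1/Q<3^{-j}/2$, the guess is correct. ∎

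**Remark 4. Size of the separation.** Take $n=\lambda^c$ for any constant $c>2$, with $L=\lceil128\ln n\rceil$ and $\Lambda=\log^2\lambda$. Then $r=O(\log^2\lambda)$ and $k=O(\log^3\lambda)$ suffice. With a constant number of heads and all dimensions $\tilde O(\lambda)$, the full upload can have $B=\tilde O(\lambda^2)$ bits.

The honest advantage is then $\tilde O(\lambda^{1-c/2})$. The undetectable advantage is $1-o(1)$ whenever $nP_{\rm col}+P_{\rm sat}=o(1)$. Since $\|\hat h\|\le2$, there is no saturation when $W_Q^a,W_K^a,W_C,\beta_C$ have bounded norms. This includes, with overwhelming probability, Gaussian initialization with variance inverse to the largest dimension.

Combining the theorems with Lemma 1 gives the consequence for audits.

**Corollary 1.** *Assume LWE. In either setting, suppose $B=o(n)$ and the error terms of the corresponding theorem are $o(1)$. Then every honest-but-curious server has advantage $o(1)$. Yet one efficient server has advantage $p_{\rm acc}-o(1)$ against every efficient audit, where $p_{\rm acc}$ is that audit's honest acceptance probability as in Lemma 1.*

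**Remark 5. Attack assumptions.** The results are asymptotic and concern a single gradient step. Theorem 1 tolerates numerical error, but it needs a known population and a server-supplied backbone. Theorem 2 needs neither, but it reads low-order bits that floating-point truncation would destroy. Both require the server to draw the weight noise privately. We do not claim a practical attack on deployed systems.

## 5 CONCLUSION

A short upload protects membership against honest weights, but no efficient inspection can certify in general that given weights offer this protection. The obstruction occurs in ordinary architectures, next to arbitrary trained models that meet our conditions, and for auditors who know the target.

A security proof for centralized FL must therefore use more than the appearance of the model. It can rely on verified provenance of the weights, including their noise, or on randomization by the clients. When $n$ far exceeds the number $p$ of trainable weights, randomization is cheap. Clipping gradients to norm 1 and adding Gaussian noise of standard deviation $\eta\sqrt{n/p}$ per coordinate bounds every server's advantage by $\sqrt{p/n}/\eta$. It remains open whether an undetectable attack on standard transformers can both tolerate rounding and work for an unknown distribution.

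## References

- Applebaum, Cash, Peikert, Sahai (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO.
- Bassily, Moran, Nachum, Shafer, Yehudayoff (2018). Learners that use little information. ALT.
- Bogdanov, Rosen, Vafa (2026). Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532.
- Bruna, Regev, Song, Tang (2021). Continuous LWE. STOC.
- Carletti, Foggia, Mazzocca, Parrella, Vento (2025). On the detectability of active gradient inversion attacks in federated learning. arXiv:2511.10502.
- Choudhary, Patlan, Palumbo, Hooda, Fawaz, Jha (2026). Undetectable backdoors in model parameters. arXiv:2605.04209.
- Feng, Tramèr (2024). Privacy backdoors: stealing data with corrupted pretrained models. ICML.
- Garov, Dimitrov, Jovanović, Vechev (2024). Hiding in plain sight: disguising data stealing attacks in federated learning. ICLR.
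- Gentry, Sahai, Waters (2013). Homomorphic encryption from learning with errors. CRYPTO.
- Goldreich (1990). A note on computational indistinguishability. Information Processing Letters.
- Goldwasser, Kim, Vaikuntanathan, Zamir (2022). Planting undetectable backdoors in machine learning models. FOCS.
- Gupte, Vafa, Vaikuntanathan (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS.
- Kalavasis et al. (2024). Injecting undetectable backdoors in obfuscated neural networks and language models. NeurIPS.
- Kushilevitz, Ostrovsky (1997). Replication is not needed: single database, computationally-private information retrieval. FOCS.
- Micciancio, Peikert (2012). Trapdoors for lattices: simpler, tighter, faster, smaller. EUROCRYPT.
- Nasr, Shokri, Houmansadr (2019). Comprehensive privacy analysis of deep learning. IEEE S&P.
- Nguyen, Lai, Tran, Phan, Thai (2023). Active membership inference attack under local differential privacy in federated learning. AISTATS.
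- Nguyen, Vu, Nguyen, Thai (2025). Theoretically unmasking inference attacks against LDP-protected clients in federated vision models. ICML.
- Ostrovsky, Skeith (2005). Private searching on streaming data. CRYPTO.
- Regev (2009). On lattices, learning with errors, random linear codes, and cryptography. Journal of the ACM.
- Sami, Sen, Guler (2026). MineGrad: gradient inversion attacks on LoRA fine-tuning. arXiv:2608.01521.
- Song, Ristenpart, Shmatikov (2017). Machine learning models that remember too much. CCS.
- Vu, Nguyen, Jeter, Thai (2024). Analysis of privacy leakage in federated large language models. AISTATS.
- Wang, Li (2025). Hear no evil: detecting gradient leakage by malicious servers in federated learning. arXiv:2506.20651.

# APPENDIX

## A Proof of Lemma 1

**Part 1.** First let $\theta$ be honest. The records are independent of each other and of $\theta$, so
$$\sum_i I(X_i;\theta,\dot\theta)\le I(D;\dot\theta\mid\theta)\le B\ln2.$$
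If $b=1$, the view $(T,\theta,\dot\theta)$ is distributed as $(X_i,\theta,\dot\theta)$ for a uniform $i$. If $b=0$, the target is independent of $(\theta,\dot\theta)$. By Pinsker's and Jensen's inequalities, the two views are within TV distance $\sqrt{B\ln2/(2n)}$.

For a general server, the private coins are independent of $(D,b)$ given $(T,\theta)$. Its guess is therefore a randomized function of the view. Replacing its weights by honest ones changes each of the two probabilities in $\mathbf{Adv}$ by at most $\delta$.

**Part 2.** Let $b'$ be the guess in the game without an audit. The audited advantage is at least
$$\Pr[\text{accept}\mid b=1]-\Pr[b'=0\mid b=1]-\Pr[b'=1\mid b=0].$$
The two subtracted terms sum to $1-\mathbf{Adv}(\mathcal A)$. The first term is at least $p_{\rm acc}-\mathrm{negl}$, because $(D,T,b)$ can be hardwired into a distinguishing circuit. ∎

## B Proof of Lemma 2

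**The sampler.** Let $Y=\mathsf{Gauss}(\mathsf{Enc}(\mu),o)$. Since $z$ is an integer vector with $\|z\|_1\le\lambda^2$,
$$\lambda\langle z,o+Y\rangle\equiv\mu\pm2\lambda^2/q. \tag{4}$$

If $c$ is uniform, then $(c+u)/q$ is uniform on the torus. For an unconditioned Gaussian $Y$, Poisson summation shows that each coordinate of $\lambda(o+Y)$ modulo 1 has density within $3e^{-2\pi^2\lambda^2}$ of 1. Thus $\mathsf{Gauss}(c,o)$ is negligibly close to $N(0,I)$ for uniform $c$, whatever $o$ is.

**Undetectability.** The attack uses the key only through samples of $\mathsf{Enc}(0)$, to which it adds known shifts. By LWE, we may replace these samples by uniform vectors. Up to negligible TV distance, $Y$ is then standard Gaussian and independent of $(\theta_1,Z')$. Hence $AY+Z'$ is standard Gaussian given $\theta_1$, and $\theta\sim\mathcal H$. The fallback in step 1 has the same conditional law.

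The same replacement shows that $\|AY+Z'\|^2\le4m$ in the real attack, except with negligible probability. This uses $m\ge\lambda$, which holds whenever step 2 is reached.

**Correctness.** By Pinsker's inequality, the law of $\theta_1$ is within TV distance $\sqrt m\,\epsilon^2/\sigma^2\le1/n$ of $\mathcal H$. So the model is regular at $\theta_1$, except with probability $P_{\rm irr}+1/n$.

Suppose it is regular. Since $JA=I/R$ and $2\epsilon\sqrt m\le1/R$,
$$\big\|(R/\epsilon)F(\theta)-(o+Y)\big\|\le4mR^2\epsilon.$$
Sum over the records and apply (4). If $T$ occurs $n_T$ times, then $(\lambda R/\epsilon)\langle z,S\rangle$ equals $n_T/(2n)$ modulo 1, up to an error of
$$\frac{2n\lambda^2}{q}+4nm\lambda^3R^2\epsilon+\frac{\lambda^3R\tau}{\epsilon}\le\frac3{16n}<\frac1{4n}.$$
Since $0\le n_T\le n$, rounding recovers $n_T$. ∎

## C Proof of Lemma 3

### C.1 Bounds and reduction to small noise

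Choose $K=\mathrm{poly}$ exceeding $\lambda$, $1/\sigma$, the number of weights and all dimensions. Enlarge it so that, under (E1), it also bounds the norms of all hidden states and all weight matrices, including the concatenation of the $W_O^a$ in a block.

This is possible by induction over the sublayers. Indeed, $Q\ge\lambda^L$ exceeds every polynomial, so $\|h\|\le K$ implies
$$\|\hat h\|\le2,\qquad 1/(4K)\le\rho(h)\le1.$$
Each attention row sums to at most 2. Thus each sublayer adds a vector whose norm is bounded by a polynomial that does not depend on $K$.

Put $\varsigma=K^{-4}$. Split the Gaussian noise into independent parts of variances $\sigma^2-\varsigma^2$ and $\varsigma^2$. Condition on the first part and absorb it into the center. We average over it at the end.

Except with negligible probability, every standard normal coordinate in both parts has absolute value at most $\lambda$. This gives (E1), and the remaining noise then has Frobenius norm at most $K^{-2}$. Replacing a query matrix by its center therefore changes the logits of that head by at most 1.

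Put $\Gamma=\exp(C_1(\Lambda+L\log\lambda))\ge2^L$ for a large enough constant $C_1$. Choose $C_0$ so that $Q\ge\Gamma^5$.

### C.2 Rounded values are equidistributed

**Lemma 5.** *Let $\xi\sim N(0,1)$. Let $f$ be smooth and suppose that on $[-\lambda,\lambda]$ we have $|f''|\le\Gamma$, and $|f'|\ge1/\Gamma$ outside an interval of length $2^{-L}$. Let $f^*$ be any random variable within $\Gamma Q^{-2}$ of $f(\xi)$. Then $[f^*]=[f(\xi)]$ except with probability $O(2^{-L})$. For each positive integer $M\le2^L$, the residue of $Q[f(\xi)]$ modulo $M$ is within TV distance $O(2^{-L})$ of uniform.*

*Proof.* Discard the exceptional interval and the tails $|\xi|>\lambda$. Their total mass is $O(2^{-L})$. At most two intervals remain, and $f$ is monotone on each.

On one such interval, $f(\xi)$ has subprobability density $\varphi/|f'|$, where $\varphi$ is the normal density. The variation of this density, including the jumps at its ends, is at most
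$$\int\left(\frac{|\varphi'|}{|f'|}+\frac{\varphi|f''|}{f'^2}\right)+2\Gamma\max\varphi\le3\Gamma^3 .$$
Its periodization with period $M/Q$ thus has oscillation at most $3\Gamma^3$. Over one period, it differs from a constant by at most $3\Gamma^3M/Q=O(2^{-L})$ in $L^1$.

Hence $Qf(\xi)$ modulo $M$ is within $O(2^{-L})$ of uniform on $[0,M)$. This proves the second claim. The two roundings can differ only if $Qf(\xi)$ is within $\Gamma/Q$ of a half-integer, which proves the first. ∎

We apply Lemma 5 to two families of functions. In each application, $f^*$ accounts for the rounding of the weights.

**Normalization.** Let $f(\xi)=(A+(w+\varsigma\xi)^2)^{-1/2}$, with $1\le A\le\mathrm{poly}$ and $|w|\le\mathrm{poly}$. Then $|f''|\le2$ and $|f'|=\varsigma|w+\varsigma\xi|f^3$. The latter is at least $2^{-L}/\mathrm{poly}$ outside an interval of length $2^{-L}$.

**Softmax.** Let $f=1/\Sigma$, where $\Sigma(\xi)=1+\sum_s e^{w_s+v_s\xi}$ has at most $K$ terms. Suppose
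$$|w_s|=O(\Lambda),\qquad |v_s|\le1/\lambda,\qquad\max_s|v_s|\ge\lambda^{-O(L)}.$$
On $[-\lambda,\lambda]$ we have $|f''|\le3$, $\Sigma\le Ke^{O(\Lambda)}$ and $\Sigma''\ge\lambda^{-O(L)}e^{-O(\Lambda)}$. By convexity, $|\Sigma'|\ge2^{-L-1}\min\Sigma''$ outside an interval of length $2^{-L}$. There, $|f'|=|\Sigma'|/\Sigma^2\ge1/\Gamma$.

### C.3 Hidden states stay separated

Let $W$ be a weight matrix with at least $\lambda$ rows, and let $u,v$ be independent of its noise. Then
$$\|v+Wu\|\ge\varsigma\|u\|/2\quad\text{except with probability }0.7^\lambda. \tag{5}$$
Indeed, let $u\neq0$. Before $W$ is rounded, the coordinates are independent Gaussians of standard deviation $\varsigma\|u\|$. Each has absolute value at most $\varsigma\|u\|$ with probability below $0.7$. Rounding changes the vector by at most $KQ^{-2}\|u\|\le\varsigma\|u\|/2$.

Fix records $X,T$ with different last embeddings. At each layer, consider the three pairs
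$$(h_\ell(X),h_\ell(T)),\qquad(h_\ell(X),h_1(X)),\qquad(h_\ell(T),h_1(T)).$$
All claims in the rest of this subsection hold except with negligible probability.

At the input, each pair differs by at least $\varsigma/2$ in norm. This follows from (5), applied to $W_E$ for the first pair and to $P_\ell$ for the others.

Each sublayer replaces a difference $\delta$ by $\delta+Wu$. Here $W$ is $W_2$ or the concatenated $W_O^a$, and $\delta,u$ are determined by earlier weights. If $\|u\|\le\|\delta\|/(2K)$, the new norm is at least $\|\delta\|/2$. Otherwise (5) makes it at least $\varsigma\|\delta\|/(4K)$. All differences therefore remain at least $\lambda^{-O(L)}$.

Now take one pair $(h,\tilde h)$ at the input of block $i$. Its difference $\delta$ does not depend on $\beta^{i-1}$. Applying the argument for (5) to the noise of $\beta^{i-1}$ in $\delta^\perp$ shows that $\tilde h$ has distance at least $\varsigma/2$ from $\mathbb R\delta$. So $h$ and $\tilde h$ span a parallelogram of area at least $\varsigma\|\delta\|/2$.

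Normalization multiplies this area by at least $(4K)^{-2}$ and leaves both norms at most 2. Hence, for some $\nu=\lambda^{-O(L)}$,
$$\text{each normalized vector of a pair is at distance at least }\nu\text{ from the span of the other.} \tag{6}$$
Applying (5) to $W_K^1$ now gives, for both $X$ and $T$,
$$\|W_K^1(\hat h_1-\hat h_\ell)\|\ge\varsigma\nu/2. \tag{7}$$

### C.4 Each block hits with constant probability

Keep $X,T$ fixed, and reveal the noise in rounds. Round $i$ reveals $\beta^{i-1}$, then $W_K^1$, then $W_Q^1$, and then the rest of block $i$ except $\beta^i$.

Declare a *failure* if a bound of C.1 or C.3 is violated. Also declare one if a logit of the first head on $X$ or $T$, computed with the center of $W_Q^1$, exceeds $\Lambda+1$ in absolute value. Outside a negligible event, a failure implies the saturation event defining $P_{\rm sat}$.

Condition on a history with no failure before round $i$. Apply Lemma 5 to one noise coordinate of $\beta^{i-1}$, using the normalization family. It shows that $Q\rho(h_\ell(X))$ is nonzero modulo 3 with probability $2/3-o(1)$.

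Next fix $\beta^{i-1}$ and $W_K^1$, and suppose there is still no failure. Let $\tilde W=\bar W+\varsigma Z$ be the query matrix before rounding. For each of the two records, define $\tilde\alpha$ by
$$\frac1{\tilde\alpha}=1+\sum_{s<\ell}\exp\big\langle\tilde W\hat h_\ell,\ W_K^1(\hat h_s-\hat h_\ell)\big\rangle .$$

For $T$, let $e$ be the unit vector along $W_K^1(\hat h_1-\hat h_\ell)$, and let $e'$ be the unit vector along $\hat h_\ell(T)$. Put $\xi=e^\top Ze'$ and condition on $Z-\xi ee'^\top$. Outside a negligible event, $\tilde\alpha(T)$ is then a function of $\xi$ in the softmax family. Its offsets are $O(\Lambda)$, and its slopes are
$$v_s=\varsigma\,\langle e',\hat h_\ell\rangle\,\langle e,W_K^1(\hat h_s-\hat h_\ell)\rangle.$$
They satisfy $|v_s|\le8K\varsigma\le1/\lambda$, and $|v_1|\ge\varsigma^2\nu^2/2$ by (6) and (7). So $Q[\tilde\alpha(T)]$ is uniform modulo 3, up to $o(1)$.

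For $X$, define $e$ from the states of $X$. Take $e'$ along the component of $\hat h_\ell(X)$ orthogonal to $\hat h_\ell(T)$. The same bounds hold by (6) and (7). Now $Z-\xi ee'^\top$ determines $Z\hat h_\ell(T)$, and hence $\tilde\alpha(T)$. The two residues are therefore jointly uniform on $\mathbb Z_3^2$, up to $o(1)$. By Lemma 5, they equal the residues of the actual values $Q\alpha^1_{\ell\ell}$ with probability $1-o(1)$.

Suppose $Q\rho(h_\ell(X))$ is nonzero modulo 3. Then exactly one residue for $X$ gives $\gamma_i(X)=1\pmod3$. At least two residues for $T$ give $\gamma_i(T)\ne1\pmod3$. Thus, given any history, the probability that block $i$ hits $X$ or that a failure has occurred by the end of round $i$ is at least
$$\frac23\cdot\frac13\cdot\frac23-o(1)\ge\frac18.$$

The number of such rounds stochastically dominates $\mathrm{Bin}(L,1/8)$. By the Chernoff bound, it is below $L/16$ with probability at most $e^{-L/64}\le n^{-2}$. Take a union bound over the $n$ records. Outside the collision and saturation events, (E2) fails with probability at most $1/n+\mathrm{negl}$.

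### C.5 The target's multiplier

Write
$$\kappa(T)=Q\rho(h^L_\ell)\cdot\big(Q\hat y_1-Q\mathbf 1[y=1]\big).$$
If $3^j$ divides it, then $M=3^{\lceil j/2\rceil}\le2^L$ divides one of the two factors.

For the first factor, apply Lemma 5 to one noise coordinate of $\beta^L$. For the second, apply it to the first noise coordinate of $\beta_C$. This gives the softmax family with all slopes equal to $-\varsigma$, and offsets that are $O(\Lambda)$ unless saturation occurs.

Outside the saturation event, (E3) therefore fails with probability at most $2/M+O(2^{-L})+\mathrm{negl}=O(1/n)$. Collisions with $T$ have probability at most $nP_{\rm col}$, and saturation has probability $P_{\rm sat}$. This proves Lemma 3. ∎

## D Proof of Lemma 4

**Undetectability.** Each modified column is determined by the honest draw and by a fresh sample of $\mathsf{Enc}(0)$ plus a shift. The shift is efficiently computable from $T$ and the weights already fixed. By LWE, we may replace all samples by uniform vectors.

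Each prescribed value $G\mathbf w$ is then uniform, given the honest draw and all earlier choices. The map from last bits to $G\mathbf w$ is a bijection, so the modified bits become independent fair coins.

Let $(p_i)_{i\in\mathbb Z}$ be the law of one honest weight in integer form. Replacing its last bit by a fair coin changes this law by TV distance
$$\tfrac12\sum_i|p_{2i}-p_{2i+1}|\le\max_ip_i\le Q^{-2}/\sigma,$$
because a rounded Gaussian is unimodal. The sum of these distances over all weights is negligible.

**Evolution of the phase.** Put
$$\mathbf h^i_t=Q^{6i+2}h^i_t,\qquad\gamma^a_{ts}=Q^2\alpha^a_{ts}\,\rho(h^{i-1}_s),\qquad\mathbf v_t=Q^{6i}\big[\mathrm{GELU}(W_1\hat h'_t)\big].$$
The model equations become $\mathbf h_t^0=\mathbf W_Ex_t+\mathbf P_t+\boldsymbol\beta^0$ and
$$\mathbf h^i_t=Q^6\mathbf h^{i-1}_t+\sum_a\sum_{s\le t}\gamma^a_{ts}\mathbf W_O^a\mathbf W_V^a\mathbf h^{i-1}_s+\mathbf W_2\mathbf v_t+Q^{6i}\boldsymbol\beta^i .$$
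All quantities here are integers, and $\sum_s\gamma^a_{ts}\le2Q^2$.

Apply (3) twice to the first head, and once to each remaining term other than the skip connection. Under (E1), the bounds of C.1 give
$$\pi(\mathbf h^i_t)\equiv Q^6\pi(\mathbf h^{i-1}_t)+u_i\sum_{s\le t}\gamma^1_{ts}\,\pi(\mathbf h^{i-1}_s)\pm Q^{6i+1}/q, \tag{8}$$
where one factor of $Q$ absorbs all polynomial factors.

We claim that
$$\pi(\mathbf h^i_t)\equiv\mathbf 1[t=\ell]\,3^{-j}\prod_{i'\le i}\big(Q^6+u_{i'}\gamma_{i'}(X)\big)\pm Q^{7i+1}/q. \tag{9}$$
For $i=0$, this follows from step 2 of the attack.

For the inductive step, substitute (9) into (8). This is valid modulo 1 because the coefficients are integers. If $t<\ell$, all main terms vanish. If $t=\ell$, only the skip connection and the term $s=\ell$ contribute, and they give the factor $Q^6+u_i\gamma_i(X)$. The error is at most
$$\frac{(Q^6+2Q^2)\,Q^{7i-6}+Q^{6i+1}}{q}\le\frac{Q^{7i+1}}q .$$
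This proves (9).

Finally, $\mathbf S=\sum_{X\in D}\kappa(X)\,\mathbf h^L_\ell(X)$, with integers $|\kappa(X)|\le Q^2$. Since $q=Q^{8L}$, $n\le Q$ and $L\ge5$, the total error is at most $nQ^{7L+3}/q\le1/Q$. ∎
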